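# A Sharp Threshold for Accelerating Random-Peer Gossip with Outer Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

GASLoC trains replicas by passing the result of a random peer exchange to an outer Nesterov optimizer. On a fixed graph with inverse spectral gap $\chi$, momentum reduces the consensus time from order $\chi$ to order $\sqrt\chi$. We ask whether this survives when each worker draws a few fresh peers per round from a poorly connected network.

For a class of high-degree networks that includes multi-site clusters, the answer depends only on $c=(\mu+v)/\mu^2$, where $\mu$ and $v$ are the mean and variance of a worker's number of peers. The optimal mean-square consensus time has order $\sqrt\chi$ if $c<2$, is asymptotic to $(3\chi)^{2/3}$ if $c=2$, and is asymptotic to $(c-2)\chi/2$ if $c>2$. In particular, one random matching per round gives full acceleration exactly when fewer than one third of the exchanges fail. We also show that one independently sampled peer per worker gives $\Theta(\min\{\sqrt{D\chi},\chi^{2/3}\})$ on every $D$-regular graph, and we prove an accelerated nonconvex guarantee with local steps.

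## 1 Introduction

Gossip avoids global synchronization, at the price of slow mixing on poorly connected networks. Cagnasso, Belilovsky and Oyallon [1] proposed GASLoC, in which the outer optimizer of DiLoCo [2] doubles as a gossip accelerator and each worker contacts only one or two random peers per round.

Their analysis treats these two ingredients separately: it uses momentum on a fixed graph and sets the momentum to zero for random peers. Their experiments combine Nesterov momentum with peers drawn from the complete graph, where $\chi$ is already about one. They also suggest restricting the draws to an arbitrary admissible topology [1, Appendix B.1]. That case arises when workers sit in data centers with few mutual connections, and it is the case in which both ingredients are needed.

The ingredients conflict, because acceleration needs momentum close to one and momentum accumulates sampling noise. This leads to our question: **how many random peers does the standard outer optimizer need in order to accelerate, and how reliable must they be?** The best guarantee we know for this optimizer [13] reaches the accelerated rate with order $\sqrt\chi$ matchings per round. We show that one suffices, and we locate the exact point where acceleration is lost.

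**Contributions.** **(a)** We prove a lower bound on the consensus time that holds for every i.i.d. sampling rule. **(b)** On high-degree networks with weakly dependent exchanges, we find the threshold $c=2$, the critical exponent $2/3$, and the optimal leading constants. Heavy-ball momentum stays linear in $\chi$ for every $c$. **(c)** On every regular graph, we determine up to absolute constants the best consensus time with one independently sampled peer per worker. **(d)** Below the threshold, we prove a nonconvex rate with $\sqrt\chi$ in place of $\chi$, with local steps, random peers and outer momentum all present.

## 2 Related Work

**Accelerated gossip.** Momentum accelerates gossip on a fixed graph [6, 7]. For randomized gossip [5], the heavy-ball acceleration of [8] concerns the expected iterates. Even et al. [9] accelerate randomized gossip in mean square, with a rate governed by $\chi$ and the largest effective resistance. Their method tunes a separate step size for an auxiliary sequence. The outer optimizer of [1, 2] has no such parameter, and our lower bounds concern this optimizer. Other gossip variants of DiLoCo appear in [3, 4].

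**Classical momentum under multiplicative noise.** Classical momentum can fail to accelerate SGD [10, 11]. Gupta et al. [12] prove that Nesterov's method accelerates when the noise variance is smaller than the squared gradient. For a random perfect matching, this ratio reaches $2\chi-1$. The theorem of Garg and Dereziński [13], applied to $k$ independent matchings, gives consensus time $O(\chi/k+\sqrt\chi)$. For Gaussian regression, Morwani et al. [14] prove heavy-ball lower bounds up to constants. Wang et al. [15] show that the stability of Nesterov and heavy-ball momentum scales differently with the batch size.

**Mean-square stability.** Link failures were modeled as multiplicative noise in [18]. Two recent papers are closest to our analysis. Sharma et al. [17] characterize the stability of outer Nesterov momentum by the spectral radius of a noise feedback operator. We use a discounted version of this operator. Wu [16] finds a stability transition for scalar random curvature when the second moment is three times the squared mean, which is the scalar counterpart of $c=2$. We add the passage to networks, where the sampled Laplacians do not commute with their mean, and the optimal consensus times. Our nonconvex argument uses standard devices from [20, 21].

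## 3 Method and Results

### 3.1 Outer momentum on a random graph

**Notation.** There are $n$ workers, and $\pi=I-\frac1n\mathbf 1\mathbf 1^\top$. The admissible network is a connected graph whose weight matrix $A$ is symmetric and stochastic with zero diagonal. Its Laplacian $\Lambda=I-A$ has smallest nonzero eigenvalue $1/\chi$ and largest eigenvalue at most $2$. For an edge $e=\{i,j\}$, let $u_e=e_i-e_j$, and let $R_e=u_e^\top\Lambda^+u_e$ be its effective resistance.

A *sampler* produces i.i.d. symmetric Laplacians $\Lambda_t$ with mean $\Lambda$ and finite second moments. We write $\Delta_t=\Lambda_t-\Lambda$.

**The update.** Let $g_t$ collect the displacements produced by the local steps. With mixing weight $\alpha>0$, outer rate $\eta>0$ and momentum $\gamma\in[0,1)$, the update is

$$
\begin{aligned}
p_t&=x_t-(I-\alpha\Lambda_t)(x_t+g_t),\\
x_{t+1}&=x_t+\gamma(x_t-x_{t-1})-\eta\,[(1+b)p_t-b\,p_{t-1}],
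\end{aligned}\tag{1}
$$

with $x_{-1}=x_0$ and $p_{-1}=0$. Here $p_t$ is the pseudo-gradient of [1, Algorithm 1]. The choice $b=\gamma$ is the Nesterov optimizer used in the experiments of [1]. The choice $b=0$ is heavy-ball momentum, which matches [1, Eq. (2)] when $g_t=0$.

**Consensus time.** When $g_t=0$, the dynamics depend on $\alpha$ and $\eta$ only through $h=\alpha\eta$. Define

$$
r=\sup_{x_0}\limsup_{t\to\infty}\big(\mathbb E\|\pi x_t\|^2\big)^{1/(2t)},\qquad \tau=\frac1{1-r},
$$

with $\tau=\infty$ if $r\ge1$. Let $\tau_{\rm Nes}$ and $\tau_{\rm HB}$ be the infima of $\tau$ over $(h,\gamma)$ for the two optimizers.

**Proposition 1.** *For every sampler, $\tau_{\rm Nes}\ge\sqrt\chi/2$ and*

$$
\frac{\mathbb E\|\Delta_t\|_F^2-2\|\Lambda\|_F^2}{n}\le\frac{4\tau_{\rm Nes}}{\chi}-\frac{\chi}{\tau_{\rm Nes}^2}.\tag{2}
$$

If the left side is a positive constant, the consensus time is $\Omega(\chi)$. If it is zero, the time is at least $(\chi/2)^{2/3}$. The next two propositions show that these orders are attained.

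### 3.2 The threshold for randomized peers

Let $\xi_{ij}=\xi_{ji}\in\{0,1,2,\dots\}$ count the completed exchanges between $i$ and $j$ in a round. Suppose that each degree $\sum_j\xi_{ij}$ has mean $\mu$ and variance $v$, and set

$$
\Lambda_t=\frac1\mu\sum_e\xi_e u_eu_e^\top,\qquad A_{ij}=\frac{\mathbb E\xi_{ij}}{\mu},\qquad c=\frac{\mu+v}{\mu^2}.
$$

We call this a *peer sampler* if, for every worker $i$ and every $y\in\mathbb R^n$,

$$
\operatorname{Var}\Big(\sum_j\xi_{ij}y_j\Big)\le\mu\sum_jA_{ij}y_j^2+(v-\mu)\Big(\sum_jA_{ij}y_j\Big)^2.\tag{3}
$$

The right side is the variance obtained when, given its degree, worker $i$ draws its peers independently from row $i$ of $A$.

Let $s\ge1$ satisfy $\sum_{e'}|\operatorname{Cov}(\xi_e,\xi_{e'})|\le s\,\mathbb E\xi_e$ for every edge $e$, and define

$$
\varepsilon=s\cdot\max_e\max\{A_e,\ u_e^\top A\Lambda^+Au_e\}.\tag{4}
$$

The second entry equals $R_e-2+2A_e$. Thus $\varepsilon$ is small when exchanges are weakly dependent, workers have many admissible neighbors, and no single link is a bottleneck. Section 4 gives such samplers over every connected regular graph of sites.

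**Proposition 2 (main result).** *Fix $\mu$ and $v$, and take a sequence of peer samplers with $\chi\to\infty$ and $\varepsilon\to0$. Then $\tau_{\rm HB}\sim c\chi/2$, and*

$$
\tau_{\rm Nes}\sim
\begin{cases}
\sqrt{\dfrac{3(1+c)}{4-2c}\,\chi}&\text{if }\tfrac12\le c<2,\\[3mm]
(3\chi)^{2/3}&\text{if }c=2\text{ and }\varepsilon=o(\chi^{-1/3}),\\[2mm]
\dfrac{c-2}{2}\,\chi&\text{if }c>2.
\end{cases}
$$

*If $c<1/2$, then $\tau_{\rm Nes}=\Theta(\sqrt\chi)$.*

The slowest mode requires momentum close to one, but stability is decided by the other modes. Almost all eigenvalues of $\Lambda$ lie near $1$, where the sampling noise has relative variance $c$. As $\gamma\to1$, Nesterov's method feeds this noise back with gain $(2+3h)/(4-3h)$, whose infimum is $1/2$. The loop can therefore remain stable in this limit exactly when $c<2$. For heavy-ball momentum the gain diverges.

### 3.3 One peer on every regular graph

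For independently sampled edges, no condition on $\varepsilon$ is needed. Let $A$ be the normalized adjacency matrix of any connected $D$-regular graph with $D\ge2$. An *independent sampler with budget $\mu$* activates each edge independently with some probability $q_e>0$ and gives it weight $1/(Dq_e)$, subject to $\sum_eq_e\le\mu n/2$. Workers then have at most $\mu$ peers on average. Let $\tau^\star(\mu)$ be the infimum of $\tau_{\rm Nes}$ over these samplers.

**Proposition 3.** *With absolute implied constants,*

$$
\tau^\star(1)=\Theta\big(\min\{\sqrt{D\chi},\ \chi^{2/3}\}\big).
$$

*For $\mu>1$, we have $\tau^\star(\mu)=\Theta(\sqrt\chi)$, with constants depending only on $\mu$. For $\mu<1$, we have $\tau^\star(\mu)\ge\big(\frac1\mu-1-\frac2D\big)\frac\chi2$.*

The upper bounds use a variant of effective-resistance sampling [19].

### 3.4 Convergence with local steps

All workers now optimize the same $L$-smooth function $f$, starting from a common point $x_0$ with $f(x_0)-\inf f\le F$. In each round, every worker takes $H$ SGD steps of size $\beta$. The stochastic gradients are unbiased, have variance at most $\sigma^2$, and use fresh samples that are independent across workers and of the graphs.

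**Proposition 4.** *Let $\chi\ge4$. Take either a peer sampler with $c<2$ and $\varepsilon\le\varepsilon_0(\mu,v)$, for a suitable $\varepsilon_0>0$, or the sampler constructed for Proposition 3 with $\mu>1$. For all $H$ and $T$, there are $\beta,\eta,\gamma$ such that the network average of (1) with $b=\gamma$ satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le C\left[\sqrt{\frac{LF\sigma^2}{nHT}}+\Big(\frac{\sqrt\chi}{H}\Big)^{1/3}\Big(\frac{LF\sigma}{T}\Big)^{2/3}+\frac{LF\sqrt\chi}{T}\right],
$$

*where $C$ depends only on $\alpha$, $\mu$ and, for peer samplers, $v$.*

This is the homogeneous-data bound of [20] for decentralized Local SGD, with $\chi$ replaced by $\sqrt\chi$. See [22] for a refined analysis of the topology dependence without momentum.

## 4 Worked Examples

**Networks of sites.** Take any connected $D$-regular graph of sites, with $m$ workers per site and $m$ a multiple of $D$. Workers may communicate when their sites are adjacent. If $A_0$ is the normalized adjacency matrix of the sites, then $A=A_0\otimes\frac1m\mathbf 1\mathbf 1^\top$. Its $\chi$ equals that of the site graph whenever the latter is at least $1$.

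To draw a matching, give each site $m$ slots and pair the slots by wires, with $m/D$ wires between each pair of adjacent sites. Each site assigns its workers to its slots by a uniform permutation. Each wire then fails independently with probability $\varphi$, and failed exchanges are skipped. We call the superposition of $k$ independent such matchings *$k$-Peer*. We also consider independent Poisson counts $\xi_e$, which require no coordination between edges.

By Lemma 5, these are peer samplers with $\varepsilon\le6D/m$. Proposition 2 therefore applies when $m/D\to\infty$, and applies at the threshold when $m/D\gg\chi^{1/3}$.

| Sampler | $c$ | Order $\sqrt\chi$ exactly when | $\tau_{\rm Nes}^2/\chi$ then tends to |
|---|---|---|---|
| 1-Peer | $\frac{1+\varphi}{1-\varphi}$ | $\varphi<\frac13$ | $\frac{3}{1-3\varphi}$ |
| 2-Peer | $\frac{1+\varphi}{2(1-\varphi)}$ | $\varphi<\frac35$ | $\frac{3(3-\varphi)}{2(3-5\varphi)}$ |
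| Poisson, $\mu\le4$ | $\frac2\mu$ | $\mu>1$ | $\frac{3(\mu+2)}{4(\mu-1)}$ |

Failure-free 1-Peer and Poisson sampling with $\mu=1$ have the same mean Laplacian and the same expected traffic. Their consensus times are asymptotic to $(3\chi)^{1/2}$ and $(3\chi)^{2/3}$. Agreeing on a permutation, as in [1], thus changes the exponent.

**The complete graph.** For a uniform perfect matching of all workers, $\alpha=1/2$, every nonzero eigenvalue of $\Lambda$ is $n/(n-1)$, and $\Lambda_t^2=2\Lambda_t$. Take Nesterov momentum with $(\eta,\gamma)=(1,0.9)$, a corner of the tuning grid in [1]. The ratio of the left side of Lemma 2(ii) to its right side, at $\rho=1$, is $1.059$, $1.132$ and $1.165$ for $n=8,16,32$. The recursion with $g_t=0$ therefore has $\tau=\infty$, although its mean converges.

## 5 Conclusion

The standard outer Nesterov optimizer can accelerate gossip with a single random peer per round. On the networks of Proposition 2, it retains the full square-root speedup exactly when $\mu+v<2\mu^2$. Our lower bounds concern mean-square convergence with constant parameters. They do not address almost-sure rates or parameter schedules. Proposition 4 assumes inner SGD and homogeneous data, and we do not claim that its rate is minimax optimal.

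## A Proofs of Propositions 1 and 2

Matrix functions and matrix inequalities are taken on $\mathbf 1^\perp$. Let $\mathcal S(M)=\mathbb E[\Delta_tM\Delta_t]$. Write $\langle\phi\rangle=\frac1n\sum\phi(\lambda_i)$, where the sum runs over the nonzero eigenvalues of $\Lambda$. Then

$$
\langle\lambda\rangle=1,\qquad\langle\lambda^2\rangle=1+\|A\|_F^2/n,\qquad\langle\lambda^3\rangle\ge1.
$$

Put $\delta=1-\gamma$ and $\omega=(1+2b)/(1+\gamma)\in[\frac12,\frac32]$, and define

$$
N(z)=(1+b)z-b,\qquad P_\lambda(z)=(z-1)(z-\gamma)+h\lambda N(z),\qquad\sum_{t\ge1}k_t(\lambda)z^{-t}=\frac{hN(z)}{P_\lambda(z)}.
$$

For $g_t=0$, variation of constants gives

$$
\pi x_t=\mathbb E\,\pi x_t-\sum_{j<t}k_{t-j}(\Lambda)\Delta_jx_j,\tag{5}
$$

where the $\Delta_jx_j$ are martingale differences.

Let $\rho=1-\theta\in(0,1]$. Call $\lambda$ *$\rho$-stable* if both roots of $P_\lambda$ have modulus less than $\rho$. For such $\lambda$, define the gain $\Gamma_\rho(\lambda)=\sum_t\rho^{-2t}k_t(\lambda)^2$. Lemma 1 shows that $1/\Gamma_\rho=UVW$, where

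$$
\begin{aligned}
U&=\frac{\rho^2-P_\lambda(0)}h=b\lambda+w,\qquad w=\frac{\delta-2\theta+\theta^2}h,\\
V&=\frac{P_\lambda(\rho)}h=\lambda\big(1-(1+b)\theta\big)-\frac{\theta(\delta-\theta)}h,\\
W&=\frac{P_\lambda(-\rho)}{N(\rho)^2(\rho^2+P_\lambda(0))+2b(1+b)\rho P_\lambda(\rho)}.
\end{aligned}\tag{6}
$$

By the root test for real quadratics, $\lambda$ is $\rho$-stable exactly when $U$, $V$ and $P_\lambda(-\rho)$ are positive. In that case $W>0$ too.

At $\theta=0$, the numerator of $W$ is $(1+\gamma)(2-\omega h\lambda)$ and its denominator is $(1+\gamma)(1+b\omega h\lambda)\ge1$. Both are polynomials in the parameters. Hence, for small $\theta$ and uniformly over $h\le4$, $\lambda\in[0,2]$ and $\gamma$,

$$
W=\frac{2-\omega h\lambda}{1+b\omega h\lambda}+O(\theta),\qquad\text{and if }b=\gamma,\quad W=2-\tfrac92h\lambda+O(h^2+\delta h+\theta).\tag{7}
$$

Lower bounds on $\tau$ come from Lemma 2, and upper bounds from Lemmas 3 and 4. The lemmas are proved in Section A.3.

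### A.1 Proof of Proposition 1

Take Nesterov parameters with $\tau<\infty$. Letting $\theta\uparrow1/\tau$ in Lemma 2(i) gives $\chi/\tau^2\le h<4$ and $\delta/h\le2\tau/\chi$. In particular, $\tau\ge\sqrt\chi/2$.

At $\rho=1$, since $b\le1$ and $\omega\ge1$,

$$
UVW\le(\lambda+\delta/h)\,\lambda\,(2-h\lambda)\le2\lambda^2+2\lambda\delta/h-h\lambda^3.
$$

Lemma 2(ii) now yields

$$
\tfrac1n\mathbb E\|\Delta_t\|_F^2\le2\langle\lambda^2\rangle+2\delta/h-h.\tag{8}
$$

Substituting the bounds on $h$ and $\delta/h$ gives (2) with $\tau$ in place of $\tau_{\rm Nes}$. Take the infimum over parameters. ∎

### A.2 Proof of Proposition 2

Put $b_*=1$ for Nesterov momentum and $b_*=0$ for heavy-ball momentum. The *linear regime* means heavy-ball momentum with any $c$, or Nesterov momentum with $c>2$.

**Lower bounds.** The counts are integers, so $\operatorname{Var}\xi_{ij}\ge\mu A_{ij}-\mu^2A_{ij}^2$. Summing the variances of all entries of $\Lambda_t$, and using $\|A\|_F^2/n\le\varepsilon$, gives

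$$
\tfrac1n\mathbb E\|\Delta_t\|_F^2\ge c-\varepsilon.
$$

The bound on $\|A\|_F^2$ also shows that $\langle\lambda^2\rangle\le1+\varepsilon$ and that the empirical spectrum of $\Lambda$ concentrates at $1$.

For a prescribed $\theta\to0$, suppose that some parameters achieve $\tau<1/\theta$ along a subsequence. Lemma 2 gives

$$
c-\varepsilon\le\langle\lambda(b\lambda+w)W\rangle,\qquad-\frac1\chi\le w\le\frac1{\chi\theta}-\frac{\theta(1-\theta)}h,\tag{9}
$$

where the lower bound on $w$ follows from $U(1/\chi)>0$.

*Linear regime.* Take $\theta=1/(\ell\chi)$ with $\ell>0$ fixed. Then $w\le\ell$ and $W\le2+o(1)$. So (9) gives $c\le2(b_*+\ell)$, that is, $\ell\ge c/2-b_*$.

*Nesterov, $c<2$.* Take $\theta=\sqrt{h_0/\chi}$ with $h_0>0$ fixed. Lemma 2(i) gives $h_0\le h<4$ and $\delta\to0$, and (9) gives $w\le o(1)$. The main term of $W$ in (7) decreases in $h$. Hence

$$
c-\varepsilon\le\Big\langle\lambda^2\,\frac{4-3h_0\lambda}{2+3h_0\lambda}\Big\rangle+o(1).
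$$

In the limit, $c\le(4-3h_0)/(2+3h_0)$. Equivalently,

$$
h_0\le h_c:=\frac{4-2c}{3(1+c)}.
$$

*Nesterov, $c=2$.* Take $\theta=(\ell\chi)^{-2/3}$, so that $1/(\chi\theta)=\ell\sqrt\theta$ and $\varepsilon=o(\sqrt\theta)$. Lemma 2(i) gives $\delta/h\le2\ell\sqrt\theta$, and (8) gives $h\le2\delta/h+3\varepsilon$. Thus $h=O(\sqrt\theta)$ and $\delta=O(\theta)$. By (9), also $|w|=O(\sqrt\theta)$. Inserting (7) into (9),

$$
2-\varepsilon\le2\langle\lambda^2\rangle+2w-\tfrac92h\langle\lambda^3\rangle+O(\theta).
$$

The upper bound on $w$ and the AM–GM inequality then give

$$
6\sqrt{\theta(1-\theta)}\le\tfrac92h+\frac{2\theta(1-\theta)}h\le2\ell\sqrt\theta+o(\sqrt\theta).
$$

Hence $\ell\ge3$.

**Upper bounds.** In each regime we choose parameters with two properties for large $\chi$:

1. On $[1/\chi,2]$, the quantities $U/\lambda$, $V/\lambda$, $P_\lambda(-\rho)$ and $W$ are bounded below by a positive constant.
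2. For every fixed $K$, eventually $1/\Gamma_\rho(1)>c+K\varepsilon$.

Lemma 4 with $\zeta=K\varepsilon$, followed by Lemma 3, then gives $\tau\le1/\theta$. Fix $\iota\in(0,1)$, which we send to zero after $\chi\to\infty$.

*Linear regime.* Fix $\ell>c/2-b_*$ and set $\delta=\ell h$. Choose the constant $h$ so small that $\delta\le1$, $\omega h<1$ and

$$
(b+\ell)\frac{2-\omega h}{1+b\omega h}>c.
$$

Take $\theta=(1-\iota)/(\ell\chi)$. Then $w\to\ell$ and $V\ge\lambda(\iota-2\theta)$, and $1/\Gamma_\rho(1)$ tends to the left side of the display. Both properties hold. Finally let $\ell\downarrow c/2-b_*$.

*Nesterov, $c<2$.* Fix $h<\min\{h_c,2/3\}$, and take $\theta=\sqrt{(1-\iota)h/\chi}$ and $\delta=2\theta$. Then $U\ge\gamma\lambda$, $V\ge\lambda(\iota-2\theta)$, and $W\to(4-3h\lambda)/(2+3h\lambda)$ uniformly. Moreover,

$$
1/\Gamma_\rho(1)\to\frac{4-3h}{2+3h}>c.
$$

Both properties hold. If $c\ge1/2$, then $h_c\le2/3$ and we let $h\uparrow h_c$. If $c<1/2$, we obtain $O(\sqrt\chi)$, which matches Proposition 1.

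*Nesterov, $c=2$.* Take

$$
\theta=\big(3(1+\iota)\chi\big)^{-2/3},\qquad h=\tfrac23\sqrt\theta,\qquad\delta=(3+\iota)\theta.
$$

Then $U\ge\gamma\lambda$ and $W\to2$. Since $\theta(\delta-\theta)/h=\frac{2+\iota}{(2+2\iota)\chi}$, we have $V\ge\lambda\big(\frac{\iota}{2+2\iota}-2\theta\big)$. At $\lambda=1$,

$$
UVW=\big(1+\tfrac32(1+\iota)\sqrt\theta\big)\big(2-3\sqrt\theta\big)+O(\theta)=2+3\iota\sqrt\theta+O(\theta).
$$

This eventually exceeds $2+K\varepsilon$, because $\varepsilon=o(\sqrt\theta)$. ∎

### A.3 Supporting lemmas

**Lemma 1 (gain formula).** *If $\lambda$ and $\lambda'$ are $\rho$-stable, then $G(\lambda,\lambda'):=\sum_t\rho^{-2t}k_t(\lambda)k_t(\lambda')>0$. Moreover, $1/\Gamma_\rho=UVW$.*

*Proof.* Let $P=z^2+P_1z+P_0$ and $Q=z^2+Q_1z+Q_0$ be real polynomials with roots $r_1,r_2$ and $s_1,s_2$ in the open unit disc. Put $\Pi=\prod_{i,j}(1-r_is_j)>0$. Let $\mathsf p_t$ be the Taylor coefficients of $1/(1+P_1z+P_0z^2)$, and define $\mathsf q_t$ likewise. Using $\mathsf q_t=(s_1^{t+1}-s_2^{t+1})/(s_1-s_2)$, and continuity when $s_1=s_2$, we find

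$$
\sum_t\mathsf p_t\mathsf q_t=\frac{1-P_0Q_0}\Pi,\qquad\sum_t\mathsf p_{t+1}\mathsf q_t=\frac{P_0Q_1-P_1}\Pi.
$$

The coefficient sequences of $(n_0z+n_1)/P$ and $(n_0z+n_1)/Q$ therefore have inner product

$$
\frac{(n_0+n_1)^2(1-P_0Q_0)-n_0n_1\big[P(1)(1-Q_0)+Q(1)(1-P_0)\big]}\Pi.
$$

Since $P(1),Q(1)>0$ and $|P_0|,|Q_0|<1$, this is positive whenever $n_0>0\ge n_1$.

Apply this with $P(z)=P_\lambda(\rho z)/\rho^2$, $Q(z)=P_{\lambda'}(\rho z)/\rho^2$ and $n_0z+n_1=hN(\rho z)/\rho^2$. When $P=Q$, we have $\Pi=(1-P_0)^2P(1)P(-1)$, which gives (6). ∎

**Lemma 2 (necessary conditions).** *If $r<\rho=1-\theta\le1$, then every nonzero eigenvalue of $\Lambda$ is $\rho$-stable, and:*

*(i) We have $h<4$, $\theta^2\le h/\chi$ and $\theta(\delta-\theta)\le h/\chi$, and hence $\delta/h\le2/(\chi\theta)$. Also $V\le\lambda$ on the nonzero spectrum.*

*(ii) We have $\frac1n\mathbb E\|\Delta_t\|_F^2\le\langle1/\Gamma_\rho\rangle$.*

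*Proof.* Starting from an eigenvector, the mean trajectory has generating function $z(z-\gamma)/P_\lambda(z)$. No nonzero root cancels, because $P_\lambda(\gamma)=h\lambda N(\gamma)$ vanishes only if $\gamma=0$. Thus all roots have modulus at most $r$.

(i) The inequality $P_\lambda(-1)>0$ reads $\omega h\lambda<2$. Some eigenvalue is at least $1$, so $h<4$. Next, $h/\chi=P_{1/\chi}(1)$ is the product of the distances from $1$ to the two roots, so it is at least $\theta^2$. The third inequality follows from $V(1/\chi)>0$. Finally, $U(1/\chi)>0$ gives $\theta-\delta\le h/\chi$, so $V\le\lambda-\theta\lambda+\theta/\chi\le\lambda$.

(ii) Let $X$ be the sum of $\sum_t\rho^{-2t}\mathbb E[x_tx_t^\top]$ over starting points $x_0$ forming an orthonormal basis of $\mathbf 1^\perp$. It is finite because $r<\rho$. Put $\mathcal G(M)=\sum_t\rho^{-2t}k_t(\Lambda)Mk_t(\Lambda)$. By (5),

$$
X\succeq I+\mathcal G\mathcal S(X).
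$$

Hence $\mathcal G\mathcal S(X)\preceq\kappa X$ for some $\kappa<1$. The map $\mathcal G\mathcal S$ preserves the semidefinite order, and every symmetric matrix lies between two multiples of $X$. So $\mathcal G\mathcal S$ has spectral radius less than $1$ on symmetric matrices.

Both maps are self-adjoint for the trace inner product. In an eigenbasis of $\Lambda$, the map $\mathcal G$ multiplies entry $(i,j)$ by $G(\lambda_i,\lambda_j)$, so it is positive definite by Lemma 1. The self-adjoint map $\mathcal G^{1/2}\mathcal S\mathcal G^{1/2}$ is similar to $\mathcal G\mathcal S$. Therefore $\mathcal S\le\mathcal G^{-1}$ as quadratic forms. Evaluating both forms at $I$ proves (ii). ∎

**Lemma 3 (sufficient condition).** *Suppose that all nonzero eigenvalues of $\Lambda$ are $\rho$-stable, and that for some $Y=y(\Lambda)\succ0$ and $\kappa<1$,*

$$
\mathcal S\big(\Gamma_\rho(\Lambda)Y\big)\preceq\kappa Y.\tag{10}
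$$

*Then $r\le\rho$.*

*Proof.* Let $E_T=\sum_{t\le T}\rho^{-2t}\mathbb E\|\pi x_t\|_Y^2$. The mean trajectory contributes at most a constant $C$ independent of $T$. By (5) and (10),

$$
E_T\le C+\sum_{j<T}\rho^{-2j}\,\mathbb E\|\Delta_jx_j\|^2_{\Gamma_\rho(\Lambda)Y}\le C+\kappa E_T.
$$

Thus $E_T$ is bounded. ∎

**Lemma 4 (reduction to $\lambda=1$).** *Take a peer sampler with $\chi\ge4$. Suppose that every $\lambda\in[1/\chi,2]$ is $\rho$-stable, with $\lambda^2\Gamma_\rho(\lambda)\le B$. Put $\psi(\lambda)=\lambda[\mu(2-\lambda)+v\lambda]/\mu^2$. There is $K=K(B,\mu,v)$ such that, for every $\zeta\in[K\varepsilon,1]$, the matrix $Y=\psi(\Lambda)+\zeta\Lambda$ satisfies*

$$
\mathcal S\big(\Gamma_\rho(\Lambda)Y\big)\preceq\max\{(c+\zeta)\Gamma_\rho(1),\tfrac12\}\,Y.
$$

*Proof.* Apply (3) with $y_j=x_i-x_j$ and sum over $i$. This gives $\mathcal S(I)\preceq\psi(\Lambda)$. Note that $\psi(1)=c$ and that $0\le\psi(\lambda)\le2c\lambda$ on $[0,2]$.

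For a symmetric matrix $M$,

$$
x^\top\mathcal S(M)x=\frac1{\mu^2}\sum_{e,e'}\operatorname{Cov}(\xi_e,\xi_{e'})\,(u_e^\top x)(u_{e'}^\top x)\,u_e^\top Mu_{e'}.
$$

By AM–GM and the definition of $s$, its absolute value is at most

$$
\frac s\mu\,\max_{e,e'}|u_e^\top Mu_{e'}|\;x^\top\Lambda x.
$$

For $M=A$, use $|u_e^\top Au_{e'}|\le2\max_eA_e$. For $M=A\Lambda^+A\succeq0$, use Cauchy–Schwarz. We obtain

$$
\pm\mathcal S(A)\preceq\frac{2\varepsilon}\mu\Lambda,\qquad\mathcal S(A\Lambda^+A)\preceq\frac\varepsilon\mu\Lambda.
$$

Let $\Phi(\lambda)=\Gamma_\rho(\lambda)(\psi(\lambda)+\zeta\lambda)$. With constants $C$ depending only on $B,\mu,v$, we have $\Phi(\lambda)\le C/\lambda$. By (6), $\Phi$ is a product of six factors, each of which is an affine function positive on $[\frac14,2]$ or the reciprocal of one. Such an affine function has logarithmic derivative at most $4$ in absolute value on $[\frac12,\frac32]$. Hence $|\Phi'|,|\Phi''|\le C$ on that interval.

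Using Taylor's formula inside the interval and $\Phi\le C/\lambda$ outside it,

$$
\Phi(\lambda)\le\Phi(1)-\Phi'(1)(1-\lambda)+C\,\frac{(1-\lambda)^2}\lambda\qquad\text{on }[1/\chi,2].
$$

Thus $\Phi(\Lambda)\preceq\Phi(1)I-\Phi'(1)A+CA\Lambda^+A$. Applying $\mathcal S$ gives

$$
\mathcal S(\Phi(\Lambda))\preceq\Phi(1)\psi(\Lambda)+C'\varepsilon\Lambda.
$$

Since $\Phi(1)=(c+\zeta)\Gamma_\rho(1)$, the claim holds with $K=2C'$. ∎

**Lemma 5 (site samplers).** *The $k$-Peer and Poisson samplers of Section 4 satisfy (3) and have $\varepsilon\le6D/m$. For $k$-Peer, $\mu=k(1-\varphi)$ and $v=k\varphi(1-\varphi)$.*

*Proof.* For one matching, $\sum_j\xi_{ij}y_j$ equals $y_j$ with probability $(1-\varphi)A_{ij}$ and is zero otherwise. So (3) holds with equality. Both sides add over independent copies. For Poisson counts, equality holds with $v=\mu$, and we may take $s=1$.

Fix an edge $e=\{i,j\}$ and draw one matching. Choose a uniform wire between the two sites, swap $i$ and $j$ into its slots, and make that wire succeed. The result has the law of the matching conditioned on $\xi_e=1$. At most three wires are affected, so at most six counts change, each by one. Therefore

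$$
\sum_{e'}|\operatorname{Cov}(\xi_e,\xi_{e'})|=\mathbb E\xi_e\sum_{e'}\big|\mathbb E[\xi_{e'}\mid\xi_e=1]-\mathbb E\xi_{e'}\big|\le6\,\mathbb E\xi_e.
$$

Means and covariances add over independent copies, so $s=6$ works for every $k$.

Finally, $A_e=1/(Dm)$. Let $u$ be the incidence vector of the site edge underlying $e$. Then

$$
u_e^\top A\Lambda^+Au_e=\tfrac1m\,u^\top A_0(I-A_0)^+A_0u\le\tfrac1m\,u^\top(I-A_0)^+u\le\frac Dm,
$$

because that site edge has conductance $1/D$. ∎

## B Proof of Proposition 3

**Lower bounds.** There are $nD/2$ edges, so Cauchy–Schwarz gives

$$
\frac1n\mathbb E\|\Delta_t\|_F^2=\frac4{nD^2}\sum_e\Big(\frac1{q_e}-1\Big)\ge\frac2\mu-\frac2D.
$$

Also $\langle\lambda^2\rangle=1+1/D$. Writing $\tau=\tau_{\rm Nes}$, Proposition 1 yields $\tau\ge\sqrt\chi/2$ and

$$
\frac\chi{\tau^2}+\frac2\mu-2\le\frac{4\tau}\chi+\frac4D.
$$

This proves the lower bounds for $\mu\ne1$. For $\mu=1$, one of the terms on the right is at least $\chi/(2\tau^2)$. Hence $\tau\ge\min\{\chi^{2/3}/2,\sqrt{D\chi/8}\}$.

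**The sampler.** We may assume $1\le\mu\le3/2$. Put

$$
c'=\frac2\mu-\frac2D\in(0,2),\qquad r_e=\frac{R_e}D,\qquad q_e=\frac{r_e}{c'+r_e}.
$$

Foster's identity gives $\sum_er_e=\operatorname{tr}(\Lambda\Lambda^+)=n-1$, so the average of the $r_e$ is at most $2/D$. By concavity, $\sum_eq_e\le n/(c'+2/D)=\mu n/2$, so the budget is respected. Moreover,

$$
\mathcal S(\Lambda^+)=\sum_e\frac{1-q_e}{q_e}\,r_e\,\frac{u_eu_e^\top}D=c'\Lambda.
$$

By Lemma 3 with $Y=\Lambda$, it suffices to have $\rho$-stability and $c'\lambda^2\Gamma_\rho(\lambda)<1$ on $[1/\chi,2]$.

**The parameters.** Take $h$ below a small absolute constant, $\theta=\frac14\sqrt{h/\chi}$ and $\delta=4\theta$. Since $\chi\ge1/2$, $\theta$ is small too. For $a=h\lambda\in[16\theta^2,2h]$, formula (6) gives

$$
hU\ge a+\theta,\qquad hV\ge a-2\theta a-3\theta^2>0.
$$

Consequently,

$$
\frac{UV}{\lambda^2}\ge1+\frac\theta a\Big(1-2a-5\theta-\frac{3\theta^2}a\Big)\ge1+\frac\theta{4h}.
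$$

Also $P_\lambda(-\rho)>0$, and (7) gives $W\ge2-C(h+\theta)\ge1$. For $h\le1/(8C)$, it follows that

$$
\frac1{\lambda^2\Gamma_\rho(\lambda)}\ge2-Ch+\frac\theta{8h}=2-Ch+\frac1{32\sqrt{h\chi}}.
$$

This exceeds $c'$ when $h=h_1\max\{2-c',\chi^{-1/3}\}$, for a small absolute constant $h_1$. Thus

$$
\tau\le4\sqrt{\chi/h}=O\Big(\min\Big\{\sqrt{\chi/(2-c')},\ \chi^{2/3}\Big\}\Big).
$$

If $\mu=1$, then $2-c'=2/D$. If $\mu>1$, then $2-c'\ge2-2/\mu$. ∎

## C Proof of Proposition 4

Implicit constants depend only on $\alpha,\mu,v$.

**Outer parameters.** Take a constant $h\le1/8$, $\eta=h/\alpha$ and $\delta=\sqrt{h/\chi}$. Every $\lambda\in[1/\chi,2]$ is $1$-stable. With $a=h\lambda$, formula (6) gives

$$
\lambda^2\Gamma_1(\lambda)=\frac a{\delta+\gamma a}\cdot\frac{1+\gamma\omega a}{2-\omega a}\le\min\Big\{\frac{1+3h}{2-3h},\ \frac a\delta\Big\}.
$$

The first bound tends to $1/2$ as $h\to0$. So for small enough $h$, condition (10) holds at $\rho=1$, with a constant $\kappa<1$ and with $Y$ between two constant multiples of $\Lambda$. For peer samplers, use Lemma 4 with a small constant $\zeta$ and $\varepsilon_0=\zeta/K$. For the sampler of Appendix B, use $Y=\Lambda$. In the two cases, $\mathcal S(I)$ is at most $\psi(\Lambda)$ and $2c'\Lambda$ respectively, so $\mathbb E\Lambda_t^2\preceq CI$.

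The second bound gives $\lambda\Gamma_1(\lambda)\le\sqrt\chi$. We also need a bound on the unit circle. The roots of

$$
P_\lambda(z)=z^2-(1+\gamma)(1-a)z+\gamma(1-a)
$$

have squared imaginary part $(1-a)[(1+\gamma)^2a-\delta^2]/4\ge a/5$, and modulus at most $1-\delta/2$. For $|z|=1$, one root lies in the half-plane opposite to $z$. Hence $|P_\lambda(z)|\ge\frac\delta2\sqrt{a/5}$, and

$$
\sup_{|z|=1}\ \lambda\,\Big|\frac{hN(z)}{P_\lambda(z)}\Big|^2\lesssim\chi.\tag{11}
$$

**Consensus error.** Let $x^i_{t,l}$, for $0\le l<H$, be the inner iterates. Define

$$
Q=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad R=\frac1{nHT}\sum_{t,i,l}\mathbb E\|x^i_{t,l}-\bar x_t\|^2.
$$

For a stacked sequence $y$, put $[y]_M^2=\frac1{nT}\sum_{t<T}\mathbb E\|\pi y_t\|_M^2$.

Let $o_t=(\alpha^{-1}I-\Lambda_t)\pi g_t$. Since $\pi x_0=0$,

$$
\pi x_t=\sum_{j<t}k_{t-j}(\Lambda)(o_j-\Delta_jx_j).
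$$

Split $o_t=o_t'+o_t''$, where $o_t'$ is its conditional mean at the start of round $t$. The projector $\pi$ removes the common vector $-\beta H\nabla f(\bar x_t)$ from $g_t$. Smoothness and the variance bound therefore give

$$
[o']_I^2\lesssim\beta^2H^2L^2R,\qquad[o'']_I^2\lesssim\beta^2H^2L^2R+\beta^2H\sigma^2.
$$

Now use the triangle inequality. Bound the term in $\Delta_jx_j$ by (10), the term in $o''$ by martingale orthogonality and $\lambda\Gamma_1\le\sqrt\chi$, and the term in $o'$ by Parseval's identity and (11). This gives

$$
[x]_Y\le\sqrt\kappa\,[x]_Y+C\chi^{1/4}[o'']_I+C\chi^{1/2}[o']_I.
$$

Since $[x]_I^2\lesssim\chi[x]_Y^2$, we conclude that

$$
[x]_I^2\lesssim\chi^2\beta^2H^2L^2R+\chi^{3/2}\beta^2H\sigma^2.
$$

Expanding the inner loop around $\nabla f(\bar x_t)$ gives

$$
R\le4[x]_I^2+4\beta^2H^2Q+4\beta^2H^2L^2R+4\beta^2H\sigma^2.
$$

If $\beta HL\chi$ is below a small constant, these two bounds yield

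$$
R\lesssim\beta^2H^2Q+\chi^{3/2}\beta^2H\sigma^2.\tag{12}
$$

**Progress of the average.** Write $\bar p_t=\beta H(d_t+\nu_t)$, where $d_t=\frac1{nH}\sum_{i,l}\nabla f(x^i_{t,l})$. The $\nu_t$ are martingale differences with $\mathbb E\|\nu_t\|^2\le\bar\sigma^2:=\sigma^2/(nH)$.

Let $\hat\beta=\eta\beta H/\delta$, which is of order $\beta H\sqrt\chi$. Define $z_0=\bar x_0$ and $z_{t+1}=z_t-\hat\beta(d_t+\nu_t)$. Averaging (1) over workers shows that

$$
\bar x_t-z_t=\hat\beta\sum_{j<t}\gamma^{t+1-j}(d_j+\nu_j).
$$

With $Z=\frac1T\sum_{t<T}\mathbb E\|d_t\|^2$, it follows that

$$
\frac1T\sum_{t<T}\mathbb E\|\bar x_t-z_t\|^2\le2\hat\beta^2\Big(\frac Z{\delta^2}+\frac{\bar\sigma^2}\delta\Big).
$$

Apply smoothness along $z_t$, together with

$$
2\,\nabla f(z_t)^\top d_t\ge\|d_t\|^2-2L^2\|z_t-\bar x_t\|^2-2\|d_t-\nabla f(\bar x_t)\|^2.
$$

Taking expectations and telescoping gives

$$
\frac Z2\le\frac F{\hat\beta T}+2L^2\hat\beta^2\Big(\frac Z{\delta^2}+\frac{\bar\sigma^2}\delta\Big)+L^2R+L\hat\beta(Z+\bar\sigma^2).
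$$

We also have $Q\le2Z+2L^2R$.

Suppose that $L\hat\beta\sqrt\chi\le c_0$ for a small constant $c_0$. Then (12) holds, and the terms in $Z$ and $Q$ on the right can be absorbed. We obtain

$$
Q\lesssim\frac F{\hat\beta T}+\frac{L\hat\beta\sigma^2}{nH}+\frac{L^2\hat\beta^2\sqrt\chi\,\sigma^2}H.
$$

The proposition follows by choosing $\beta$ so that

$$
\hat\beta=\min\left\{\frac{c_0}{L\sqrt\chi},\ \sqrt{\frac{nHF}{L\sigma^2T}},\ \Big(\frac{HF}{L^2\sigma^2\sqrt\chi\,T}\Big)^{1/3}\right\}.\qquad∎
$$
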